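\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\cn}{{\mathcal N}}
\renewcommand{\t}{\theta}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{{\mathrm e}}
\newcommand{\im}{{\mathrm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{{\bf 1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Integrability thresholds for the adaptive strong law of large numbers in the Gaussian framework}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lapeyre and Lelong proved a strong law of large numbers for adaptive Monte Carlo estimators under local second moment assumptions. We study how far these can be lowered for importance sampling by Gaussian mean shifts. Integrability of the payoff is not enough, even for a deterministic convergent parameter, and the threshold depends on the dimension $d$ of the parameter. For $d\ge2$, the strong law holds for all payoffs with a given law and all bounded adapted parameters if and only if this law has an $L(\log L)^{1/2}$ moment. For $d=1$, and laws such that $t\,\P(|\mathrm{payoff}|\ge t)$ is eventually non-increasing, the condition is $L(\log L)^{1/4}$. The exponent $1/4$ comes from a maximal inequality of Kakeya type. For the same classes of laws, we obtain the exact exponent in a whole scale of regimes, from parameters converging at rate $(\log n)^{-1/2}$ to parameters growing like $c\sqrt{\log n}$ with $c<\sqrt2$.
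\end{abstract}

\section{Introduction}

Let $G$ be a standard normal vector in $\R^m$ and $\phi:\R^m\to\R$ a measurable payoff such that $Z=|\phi(G)|$ is integrable. Given an $m\times d$ matrix $A$ of rank $d$, the expectation $\mu=\E(\phi(G))$ has the parametric representation
\begin{equation}\label{rep}
\mu=\E(H(\t,G)),\qquad H(\t,G)=\phi(G+A\t)\,\e^{-A\t\cdot G-|A\t|^2/2},\qquad \t\in\R^d .
\end{equation}
For instance, adding a linear drift to a discretised real Brownian motion corresponds to $d=1$. After a linear change of parameter, we can and do assume that $A^*A=I_d$.

\paragraph{The adaptive estimator}
Let $(G_n)_{n\ge1}$ be independent copies of $G$, and let $(\t_n)_{n\ge0}$ be adapted to $\cf_n=\sigma(G_1,\dots,G_n)$. The adaptive estimator of $\mu$ is
\[
\xi_n=\frac1n\sum_{i=1}^nH_i,\qquad H_i=H(\t_{i-1},G_i).
\]
For a constant parameter, Kolmogorov's theorem gives $\xi_n\to\mu$ a.s. We ask how much more integrability is needed when the parameter is allowed to move.

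\paragraph{Known conditions}
After the work of Arouna~\cite{Ar}, Lapeyre and Lelong~\cite[Theorem 2.1]{LL} proved the strong law for general adapted sequences, assuming in particular that $\E|H(\t,G)|^2$ is locally bounded. Thijssen and Kappen~\cite{TK} only need a bound on a moment of some order $r>1$, uniform over the proposals. In the setting~\eqref{rep}, both conditions imply that $Z\in L^p$ for some $p>1$.

Closer to $L^1$, there are two general results. Elton~\cite{El} showed that $L\log L$ is the sharp condition for identically distributed martingale differences. Zhang~\cite{Zh} characterised the strong law under a continuous sub-linear expectation by the finiteness of a Choquet integral, whose analogue here is $\int_0^\infty\sup_\t\P(|H(\t,G)|>t)\,dt$. Neither result says which payoffs are admissible in~\eqref{rep}. The difficulty is to evaluate such an integral, in which the worst parameter changes with $t$. To our knowledge, the thresholds below are new.

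\paragraph{The thresholds}
For $\vt\in\R^d$, we consider the events
\begin{align*}
\Omega_\alpha(\vt)&=\big\{|\t_n-\vt|=O\big((\log n)^{\alpha-1/2}\big)\big\},\qquad 0\le\alpha<1,\\
\Omega_1(\vt)&=\big\{\textstyle\limsup_n|\t_n-\vt|/\sqrt{\log n}<\sqrt2\big\}.
\end{align*}
They do not depend on $\vt$ when $\alpha\ge1/2$, and $\Omega_{1/2}(\vt)$ is the event that $(\t_n)_n$ is bounded. We say that the law of $Z$ is \emph{regular} if $t\mapsto t\,\P(Z\ge t)$ is non-increasing for large $t$. We set
\begin{equation}\label{kappa}
\kappa=\begin{cases}
\alpha&\text{if }d\ge2,\\
\alpha/2&\text{if }d=1\text{ and either }\alpha\ge1/2\text{ or }\vt=0,\\
\min(\alpha,1/4)&\text{if }d=1,\ \alpha<1/2\text{ and }\vt\ne0 .
\end{cases}
\end{equation}
Fix the law of $Z$, and assume it is regular if $d=1$. Our main result, Corollary~\ref{main}, states that $\xi_n\to\mu$ a.s.\ on $\Omega_\alpha(\vt)$, for all payoffs with this law and all adapted sequences, if and only if
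\[
\E\big(Z(\log^+Z)^\kappa\big)<\infty .
\]
When this moment is infinite, we construct a payoff and a deterministic sequence for which $\limsup_n\xi_n=+\infty$ a.s. For example, if $\P(Z\ge t)=t^{-1}(\log t)^{-p}$ for large $t$, the necessary and sufficient conditions are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Behaviour of $(\t_n)_n$ & $d=1$ & $d\ge2$\\
\hline
convergent at rate $(\log n)^{-1/2}$ & $p>1$ & $p>1$\\
convergent, or only bounded & $p>5/4$ & $p>3/2$\\
$\limsup_n|\t_n|/\sqrt{\log n}<\sqrt2$ & $p>3/2$ & $p>2$\\
\hline
\end{tabular}
\end{center}

Here is the mechanism for bounded parameters. A sample whose payoff is $\e^x$ and whose image by $A^*$ is $y$ gives a summand $\e^{\ell}$, where $\ell=x-\t\cdot y+|\t|^2/2$. It threatens the average at the times $n$ such that $\log n\approx\ell$. Since $|y|$ may be of order $\sqrt x$, a moving parameter can expose the same level $x$ at about $\sqrt x$ different scales $\log n$. But only one parameter is used at a time, so what matters is how many levels can be exposed together. With two coordinates, the first one aligns $\sqrt x$ consecutive levels and the second one moves them across the scales. A single coordinate can do both jobs only for $x^{1/4}$ levels.

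Section~\ref{sec-suff} contains the sufficient conditions and the maximal inequality. Section~\ref{sec-ex} is devoted to the counterexamples. In Section~\ref{sec-other}, we treat predictable drifts of bounded energy and give the exact integrability condition for the central limit theorem of~\cite{LL} in the setting~\eqref{rep}.

\section{Sufficient conditions for the adaptive strong law}\label{sec-suff}

\textsc{Notations}:
\begin{itemize}
\item $Y=A^*G$ is a standard normal vector in $\R^d$.
\item $\nu$ is the finite measure on $\R\times\R^d$ defined by $\nu(B)=\E\big(Z\ind{Z>0,\ (\log Z,Y)\in B}\big)$.
\item $\ell_\t(x,y)=x-\t\cdot y+|\t|^2/2$. For a finite positive measure $\sigma$ on $\R\times\R^d$, we put
\[
u_\sigma(\t,s)=\int\e^{-|\ell_\t-s|}\,d\sigma .
\]
\item $C$ is a finite constant which may change from line to line, and $(\log^+Z)^0=1$.
\end{itemize}

The law of $G+A\t$ has density $L_\t(g)=\e^{A\t\cdot g-|\t|^2/2}$ with respect to that of $G$, and $H(\t,G)=(\phi/L_\t)(G+A\t)$. Hence, for any measurable $F\ge0$ with $F(0)=0$,
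\begin{equation}\label{cm}
\E\big(F(|H(\t,G)|)\big)=\int\e^{-\ell_\t}F(\e^{\ell_\t})\,d\nu .
\end{equation}
In particular,
\begin{equation}\label{two}
\E\Big(1\wedge\frac{H(\t,G)^2}{n^2}\Big)=\frac{u_\nu(\t,\log n)}n,\qquad
\E\big(|H(\t,G)|\ind{|H(\t,G)|>n}\big)=\nu(\ell_\t>\log n).
\end{equation}

\subsection{Reduction to a maximal function}

We first recall the classical truncation argument in its conditional form.

\begin{lemma}\label{trunc}
Let $(V_n)_n$ be a real adapted sequence and $a\in\R$. Then $\frac1n\sum_{i=1}^nV_i\to a$ a.s.\ on the event
\[
\Big\{\sum_n\E(1\wedge n^{-2}V_n^2\,|\,\cf_{n-1})<\infty\quad\text{and}\quad\E(V_n\ind{|V_n|\le n}\,|\,\cf_{n-1})\to a\Big\}.
\]
\end{lemma}
\begin{proof}
Let $V'_n=V_n\ind{|V_n|\le n}$. On this event, $V_n=V'_n$ for large $n$ by the conditional Borel--Cantelli lemma. The martingale $\sum_n(V'_n-\E(V'_n|\cf_{n-1}))/n$ has bounded increments and its bracket is finite on the event, so it converges there a.s.\ (see~\cite[Chapter 2]{HH}). Kronecker's lemma concludes the proof.
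\end{proof}

For $j\ge0$, let $\nu_j$ be the restriction of $\nu$ to $\{4^j\le x<4^{j+1},\ |y|^2\le4x\}$. Note that $|y|\le2^{j+2}$ on this set. For $\lambda\ge1$, we define
\[
\Sigma_{\alpha,\vt}(\lambda)=\sum_{j\ge0}\int_0^{\lambda4^j}\sup_{|\t-\vt|\le R_j}u_{\nu_j}(\t,s)\,ds,\qquad R_j=\lambda4^{j(\alpha-1/2)} .
\]

\begin{proposition}\label{reduc}
Let $(\t_n)_n$ be adapted. Outside a null set which does not depend on $(\alpha,\vt)$, we have $\xi_n\to\mu$ on $\Omega_\alpha(\vt)$ as soon as $\Sigma_{\alpha,\vt}(\lambda)<\infty$ for all $\lambda\ge1$.
\end{proposition}
\begin{proof}
We check the two conditions of Lemma~\ref{trunc}, with $V_n=H_n$ and $a=\mu$, along a fixed path in $\Omega_\alpha(\vt)$. Let $K_s=\{\t:|\t-\vt|\le cs^{\alpha-1/2}\}$. We can choose $c$, with $c<\sqrt2$ if $\alpha=1$, so that $\t_{n-1}\in K_s$ for all large $n$ and all $s\in[\log n,\log(n+1)]$. There are $q<1$ and $s_0\ge1$ such that $|\t|^2\le2qs$ whenever $s\ge s_0$ and $\t\in K_s$. For such $s$ and $\t$, and for a large constant $\beta$ depending only on $q$,
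\begin{align}
\ell_\t(x,y)-s&\le-\big(1-q-1/\beta-\sqrt{2/\beta}\big)s\le-s/\beta&&\text{if }s\ge\beta(x^++|y|^2),\label{late}\\
\ell_\t(x,y)-s&\ge\big(1-1/\beta-\sqrt{8/\beta}\big)x\ge x/2&&\text{if }s\le x/\beta\text{ and }|y|^2\le4x.\label{early}
\end{align}
By~\eqref{late}, $\nu(\ell_{\t_{n-1}}>\log n)\le\nu(\beta(x^++|y|^2)>\log n)$ for large $n$, and this tends to $0$. In view of~\eqref{two}, the second condition holds.

Since $u_\nu(\t,s')\le\e^{|s-s'|}u_\nu(\t,s)$, we have for large $n$
\[
\frac{u_\nu(\t_{n-1},\log n)}n\le4\int_{\log n}^{\log(n+1)}\sup_{\t\in K_s}u_\nu(\t,s)\,ds .
\]
So it remains to prove that $\sup_{K_s}u_\nu(\cdot,s)$ is integrable on $[s_0,\infty)$. Put $\chi(s,x,y)=\sup_{\t\in K_s}\e^{-|\ell_\t(x,y)-s|}$ and $\Gamma=\{x\ge1,\ |y|^2\le4x\}$.

Outside $\Gamma$, we have $x^+\le1+|y|^2/4$, and~\eqref{late} gives $\int_{s_0}^\infty\chi\,ds\le C(1+|y|^2)$. The contribution of $\Gamma^c$ is therefore at most $C\,\E\big(\e^{1+|Y|^2/4}(1+|Y|^2)\big)<\infty$.

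On $\Gamma$, $\nu$ is the sum of the $\nu_j$. Let $I_j=[4^j/\beta,\,20\beta4^j]$. For $\nu_j$-almost every $(x,y)$, this interval contains $[x/\beta,5\beta x]$. By~\eqref{late} and~\eqref{early}, the integral of $\chi$ over $[s_0,\infty)\setminus I_j$ is then at most $x\e^{-x/2}+\beta\le1+\beta$. Thus
\[
\int_{s_0}^\infty\sup_{K_s}u_\nu(\cdot,s)\,ds\le C+(1+\beta)\E(Z)+\sum_j\int_{I_j}\sup_{K_s}u_{\nu_j}(\cdot,s)\,ds,
\]
and the last sum is at most $\Sigma_{\alpha,\vt}(\lambda)$ for $\lambda$ large enough.
\end{proof}

\subsection{A strong law in any dimension}

\begin{theorem}\label{anyd}
Let $d\ge1$ and $0\le\alpha\le1$. If $\E(Z(\log^+Z)^\alpha)<\infty$, then for any adapted sequence, $\xi_n\to\mu$ a.s.\ on $\bigcup_{\vt\in\R^d}\Omega_\alpha(\vt)$.
\end{theorem}
\begin{proof}
Fix $\vt$, $\lambda$ and $(x,y)$ with $|y|\le2^{j+2}$. When $\t$ runs over the ball $\{|\t-\vt|\le R_j\}$, $\ell_\t(x,y)$ runs over an interval of length at most $2R_j(|y|+|\vt|+R_j)\le C4^{j\alpha}$. Hence
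\[
\int_\R\sup_{|\t-\vt|\le R_j}\e^{-|\ell_\t(x,y)-s|}\,ds\le2+C4^{j\alpha}.
\]
Integrating against $\nu_j$ and summing gives $\Sigma_{\alpha,\vt}(\lambda)\le C\,\E(Z(\log^+Z)^\alpha)$, and Proposition~\ref{reduc} applies.
\end{proof}

\begin{remark}
With $\alpha=0$, integrability alone is enough for any algorithm which converges at rate $(\log n)^{-1/2}$, even if its limit is random.
\end{remark}

\subsection{A strong law for a scalar parameter}

The previous proof lets each point $(x,y)$ choose its own parameter. For $d=1$, this is wasteful. Up to the common term $t^2/2$, the graphs of $t\mapsto\ell_t(x,y)$ are lines with intercept $x$, and lines with separated intercepts cannot overlap too often.

This is the geometry of C\'ordoba's Kakeya estimate~\cite{Co}. The next inequality is an analogue of the incidence bound of Fu and Ren~\cite{FR} for one-dimensional families of tubes and balls. Their bound allows the loss of a small power of the scale, and even a logarithmic loss would hide the exact threshold here. We therefore give a direct proof, based on the standard combination of Plancherel's formula and a Sobolev inequality in the parameter.

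\begin{proposition}[Maximal inequality]\label{max}
Let $R,B>0$ and let $\sigma$ be a finite positive measure on $\R\times[-B,B]$. Put $\Lambda=1+R(B+R)$ and $S=\sum_{k\in\mathbb Z}\sigma([k,k+1)\times\R)^2$. Then, with an absolute constant $C$,
\[
\int_\R\sup_{|t|\le R}u_\sigma(t,s)^2\,ds\le C\Lambda S .
\]
\end{proposition}
\begin{proof}
Let $w\ge1$. If $x\in[k,k+1)$ and $x'\in[k',k'+1)$, then $w+|x-x'|\ge(w+|k-k'|)/2$. Using $2ab\le a^2+b^2$, we get
\begin{equation}\label{schur}
\iint\frac{d\sigma(x,y)\,d\sigma(x',y')}{(w+|x-x'|)^{r}}\le Cw^{1-r}S,\qquad r\in\{2,3,5\}.
\end{equation}

\emph{Step 1: a square mean estimate.} For $p\in\{2,3\}$ and a bounded measurable function $f:[-B,B]\to\R$, let
\[
F(t,s)=\int\frac{f(y)\,d\sigma}{(w+\im(\ell_t-s))^p}
=\frac1{(p-1)!}\int_0^\infty\omega^{p-1}\e^{-w\omega}\e^{\im\omega s}\Big(\int f(y)\e^{-\im\omega\ell_t}d\sigma\Big)d\omega .
\]
Plancherel's formula gives
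\[
\int_\R|F(t,s)|^2ds=\frac{2\pi}{((p-1)!)^2}\int_0^\infty\omega^{2p-2}\e^{-2w\omega}\iint f(y)f(y')\e^{-\im\omega(x-x'-t(y-y'))}d\sigma\,d\sigma\,d\omega .
\]
We integrate in $t$ against the Cauchy density $R/(\pi(R^2+t^2))$, whose Fourier transform is $\e^{-R|\cdot|}$. The right hand side becomes
\[
\frac{2\pi(2p-2)!}{((p-1)!)^2}\iint\frac{f(y)f(y')\,d\sigma\,d\sigma}{\big(2w+R|y-y'|+\im(x-x')\big)^{2p-1}} .
\]
We have $|2w+R|y-y'|+\im(x-x')|\ge(w+|x-x'|)/2$, and the density is at least $1/(2\pi R)$ on $[-R,R]$. So~\eqref{schur} yields
\begin{equation}\label{l2}
\int_{-R}^R\int_\R|F(t,s)|^2\,ds\,dt\le CR\|f\|_\infty^2w^{2-2p}S .
\end{equation}

\emph{Step 2: the supremum at width $w$.} Let $F_w(t,s)=\int(w+\im(\ell_t-s))^{-2}d\sigma$, so that
\[
\partial_tF_w=-2\im\int(t-y)(w+\im(\ell_t-s))^{-3}d\sigma .
\]
We apply~\eqref{l2} with $p=2$ and $f=1$, then with $p=3$ and $f=1$ or $f(y)=y$. In $L^2([-R,R]\times\R)$, this gives
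\[
\|F_w\|^2\le CRw^{-2}S,\qquad\|\partial_tF_w\|^2\le CR(B+R)^2w^{-4}S .
\]
Moreover, $\sup_{|t|\le R}|F_w|^2\le\frac1{2R}\int_{-R}^R|F_w|^2dt+2\int_{-R}^R|F_w||\partial_tF_w|\,dt$. By the Cauchy--Schwarz inequality, for $1\le w\le\Lambda$,
\begin{equation}\label{width}
\int_\R\sup_{|t|\le R}|F_w(t,s)|^2ds\le C\big(w^{-2}+R(B+R)w^{-3}\big)S\le C\Lambda w^{-3}S .
\end{equation}

\emph{Step 3: integration over the widths.} Let $P_w(z)=w/(w^2+z^2)=\mathrm{Re}\,(w+\im z)^{-1}$. Then
\[
\e^{-|z|}\le P_1(z)=P_\Lambda(z)+\int_1^\Lambda\mathrm{Re}\,(w+\im z)^{-2}\,dw .
\]
For $|t|\le R$ and $|y|\le B$, we have $|\ell_t-x|\le\Lambda$, whence $P_\Lambda(\ell_t-s)\le3P_\Lambda(x-s)$. Therefore
\[
\sup_{|t|\le R}u_\sigma(t,s)\le3\int P_\Lambda(x-s)\,d\sigma+\int_1^\Lambda\sup_{|t|\le R}|F_w(t,s)|\,dw .
\]
The squared $L^2(ds)$ norm of the first term is $9\pi\iint P_{2\Lambda}(x-x')\,d\sigma\,d\sigma$, which is at most $CS$ by~\eqref{schur}. By~\eqref{width} and Minkowski's inequality, the norm of the second term is at most $C\sqrt{\Lambda S}\int_1^\infty w^{-3/2}dw$.
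\end{proof}

\begin{theorem}\label{done}
Let $d=1$, $0\le\alpha\le1$, $\vt\in\R$, and let $\kappa$ be given by~\eqref{kappa}. If the law of $Z$ is regular and $\E(Z(\log^+Z)^\kappa)<\infty$, then for any adapted sequence, $\xi_n\to\mu$ a.s.\ on $\Omega_\alpha(\vt)$.
\end{theorem}
\begin{proof}
Assume first that $\vt=0$, so that $\kappa=\alpha/2$. The function $\tau(s)=\e^s\P(Z\ge\e^s)$ is eventually non-increasing, and $\nu([k,k+1)\times\R)\le\e\,\tau(k)$. For large $j$, Proposition~\ref{max} applies to $\nu_j$ with
\[
R=R_j,\qquad B=2^{j+2},\qquad\Lambda\le C4^{j\alpha},\qquad S\le C4^j\tau(4^j)^2 .
\]
By the Cauchy--Schwarz inequality, the $j$-th term of $\Sigma_{\alpha,0}(\lambda)$ is at most
\[
C\big(4^j\Lambda S\big)^{1/2}\le C4^{j(1+\alpha/2)}\tau(4^j)\le C\int_{4^{j-1}}^{4^j}s^{\alpha/2}\tau(s)\,ds .
\]
These terms are summable because
\[
\int_0^\infty s^{\alpha/2}\tau(s)\,ds=\E\int_0^{\log^+Z}s^{\alpha/2}\e^s\,ds\le\E\big(Z(\log^+Z)^{\alpha/2}\big),
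\]
and Proposition~\ref{reduc} gives the result.

Now let $\vt\ne0$. If $\alpha\ge1/2$, then $\Omega_\alpha(\vt)=\Omega_\alpha(0)$. If $1/4\le\alpha<1/2$, we use the inclusion $\Omega_\alpha(\vt)\subset\Omega_{1/2}(0)$. If $\alpha<1/4$, we use Theorem~\ref{anyd}.
\end{proof}

\section{Examples of divergent adaptive estimators}\label{sec-ex}

In this section, $\zeta$ is a non-negative integrable random variable and $a_k=\E\big(\zeta\ind{\e^k\le\zeta<\e^{k+1}}\big)$.

\subsection{Payoffs with a prescribed law}

The high level sets of an integrable payoff are so small that we can place them almost freely.

\begin{lemma}\label{place}
Let $(y_k)_{k\ge1}$ be points of $\R^d$ with $|y_k|\le\sqrt k$, and let
\[
Q_k=[k,k+1)\times\{y:|y-y_k|\le k^{-1/2}\}.
\]
There is a payoff $\phi\ge0$ such that $\phi(G)$ has the law of $\zeta$ and $\nu(Q_k)=a_k$ for all large $k$.
\end{lemma}
\begin{proof}
Let $p_k=\P(\e^k\le\zeta<\e^{k+1})\le\e^{-k}\E(\zeta)$. The ball $\{|y-y_k|\le k^{-1/2}\}$ has standard Gaussian measure at least $c_dk^{-d/2}\e^{-(\sqrt k+1)^2/2}$, with $c_d>0$. Choose $k_0$ so that, for $k\ge k_0$, this bound is at least $\e^{-3k/4}$ and $p_k\le\e^{-3k/4}/10$.

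For $k\ge k_0$, let $E'_k$ be a Borel subset of the ball with measure $\e^{-3k/4}$. The sets $E'_k\setminus\bigcup_{l>k}E'_l$ are disjoint. Since $\sum_{l\ge1}\e^{-3l/4}<0.9$, the $k$-th of them contains a set $E_k$ of measure $p_k$.

As the Gaussian measure has no atom, there is a measurable $\psi\ge0$ with the following two properties. Given $Y\in E_k$, $\psi(Y)$ has the law of $\zeta$ given $\e^k\le\zeta<\e^{k+1}$. Given $Y\notin\bigcup_kE_k$, it has the law of $\zeta$ given $\zeta<\e^{k_0}$. We take $\phi(g)=\psi(A^*g)$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{theorem}\label{lower}
Let $d\ge1$, $0<\alpha\le1$, $\vt\in\R^d$, and let $\kappa$ be given by~\eqref{kappa}. Assume that $\E(\zeta(\log^+\zeta)^\kappa)=\infty$. Then there are a payoff $\phi\ge0$, with $\phi(G)$ distributed as $\zeta$, and a deterministic sequence $(\t_n)_n$ such that
\[
|\t_n-\vt|=o\big((\log n)^{\alpha-1/2}\big)\qquad\text{and}\qquad\limsup_n\xi_n=+\infty\quad\text{a.s.}
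\]
If $\zeta$ takes its values in $\{0\}\cup\{\e^{4^j}:j\ge0\}$, the same holds for $d=1$ with $\kappa$ replaced by $\alpha$.
\end{theorem}

For $d=1$, the construction arranges lines in narrow bundles, like the extremal example for incidences in~\cite[Section 2.1]{FR}.

\begin{proof}
\emph{Step 1: the scales.} Let $D_j=\{k\in\mathbb N:4^j\le k<4^{j+1}\}$ and $b_j=4^{j\kappa}\sum_{k\in D_j}a_k$. By assumption, $\sum_jb_j$ diverges along the even integers or along the odd integers. We only use indices $j$ of such a parity, and we discard finitely many of them whenever needed. Choose $\eps_j\to0$ with $1/j\le\eps_j\le1$ and $\sum_j\eps_j^2b_j=\infty$.

Let $e_1$ be a unit vector such that $\vt=|\vt|e_1$. Let $e_2$ be a unit vector orthogonal to $e_1$ if $d\ge2$, and let $e_2=e_1$ if $d=1$. For each $j$, we put
\[
N=2^{j-1},\qquad R=\eps_j4^{j(\alpha-1/2)},\qquad\rho=|\vt|+R .
\]
Then $RN\to\infty$ and $\rho=o(N)$. Let $g$ be the largest power of $2$ not exceeding $RN$ if $d\ge2$, and not exceeding $\min(RN,\sqrt{\rho N})$ if $d=1$. In each of the three cases of~\eqref{kappa}, there is $c>0$ such that, for large $j$,
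\begin{equation}\label{g}
\max(1,c\,\eps_j4^{j\kappa})\le g\le4^j .
\end{equation}

\emph{Step 2: the payoff.} We split $D_j$ into blocks $J$ of $g$ consecutive integers. We write $k_J=\min J$ and $a(J)=\sum_{k\in J}a_k$, and we set
\[
y_k=\frac{k-k_J}\rho\,e_1+Ne_2,\qquad k\in J .
\]
Since $g\le\rho N$, we have $|y_k|\le2N\le\sqrt k$. We put $y_k=0$ for the other values of $k$, and we let $\phi$ be given by Lemma~\ref{place}.

\emph{Step 3: aligning a block.} For $0\le h\le g/N$, let $\t(h)=\rho e_1-he_2$. As $h\le R$, we have $|\t(h)-\vt|\le2R$ and $|\t(h)|\le2\rho\le2^j$. For $k\in J$,
\begin{equation}\label{align}
\ell_{\t(h)}(k,y_k)=k_J+T(h)+\frac{h(k-k_J)}\rho\,e_1\cdot e_2,
\end{equation}
where $T(h)=hN-\rho N\,e_1\cdot e_2+|\t(h)|^2/2$. The last term of~\eqref{align} vanishes if $d\ge2$. If $d=1$, it lies between $0$ and $g^2/(\rho N)\le1$.

Replacing $(k,y_k)$ by another point of $Q_k$ changes $\ell_{\t(h)}$ by an amount in $[-1,2]$. So, with $s=k_J+T(h)$, we have $s-1\le\ell_{\t(h)}\le s+3$ on $\bigcup_{k\in J}Q_k$, and~\eqref{cm} gives
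\begin{equation}\label{hit}
\P\big(H(\t(h),G)\ge\e^{s-1}\big)\ge\e^{-s-3}a(J).
\end{equation}
Moreover, $T(0)=o(4^j)$ and $T'(h)\ge N-\rho\ge N/2$. Hence $T$ takes every value in $[T(0),T(0)+g/2]$.

\emph{Step 4: the parameters.} Let $\cn_J$ be the set of integers $n$ such that
\[
k_J+T(0)\le\log(n/\eps_j)<k_J+T(0)+g/2 .
\]
For large $j$, we have $\sum_{n\in\cn_J}1/n\ge g/4$, and $4^j/2\le\log n\le5\cdot4^j$ on $\cn_J$. The sets $\cn_J$ are disjoint: this is clear for a fixed $j$, and for different $j$ it follows from the parity restriction.

For $n\in\cn_J$, we take $\t_{n-1}=\t(h)$, where $h$ solves $k_J+T(h)=\log(n/\eps_j)$. For all other $n$, we take $\t_{n-1}=\vt$. On $\cn_J$, we have $|\t_{n-1}-\vt|\le C\eps_j(\log n)^{\alpha-1/2}$, as required. By~\eqref{hit} and~\eqref{g},
\[
\sum_j\sum_{J\subset D_j}\sum_{n\in\cn_J}\P\Big(H_n\ge\frac n{\e\,\eps_j}\Big)
\ge\sum_j\sum_{J\subset D_j}\e^{-3}\eps_j\,a(J)\,\frac g4
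\ge\frac c{4\e^3}\sum_j\eps_j^2b_j=\infty .
\]
The $H_n$ are independent, so almost surely infinitely many of these events occur. Each $j$ involves finitely many of them, and $\xi_n\ge H_n/n$. Therefore $\limsup_n\xi_n=+\infty$ a.s.

For the last assertion, we replace $\kappa$ by $\alpha$, keep $e_2=e_1$, and define $g$ as for $d\ge2$. The only $k\in D_j$ for which $a_k$ may be non-zero is $4^j$, which is the first element of its block. For this $k$, the last term of~\eqref{align} vanishes, so~\eqref{hit} still holds. The rest of the proof is unchanged.
\end{proof}

Theorems~\ref{anyd}, \ref{done} and~\ref{lower} together give the characterisation announced in the introduction.

\begin{corollary}[Exact thresholds]\label{main}
Let $0\le\alpha\le1$, $\vt\in\R^d$, and let $\zeta\ge0$ be integrable, with a regular law if $d=1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\E(\zeta(\log^+\zeta)^\kappa)<\infty$, where $\kappa$ is given by~\eqref{kappa}.
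\item[(ii)] For every payoff such that $|\phi(G)|$ has the law of $\zeta$ and every adapted sequence, $\xi_n\to\mu$ a.s.\ on $\Omega_\alpha(\vt)$.
\item[(iii)] For every such payoff and every deterministic sequence with $|\t_n-\vt|=o((\log n)^{\alpha-1/2})$, $\xi_n\to\mu$ a.s.
\end{enumerate}
\end{corollary}

\begin{remark}
Regularity cannot simply be dropped when $d=1$. Let $\alpha>0$ and let $\Phi\ge0$ satisfy $\Phi(s)=o(s^\alpha)$. Take $\zeta$ as in the last assertion of Theorem~\ref{lower}, with $a_{4^j}=4^{-j\alpha}$ along a sparse enough sequence of indices $j$ and the remaining probability at $0$. Then $\E(\zeta\Phi(\log^+\zeta))<\infty$, and yet the strong law can fail. So, among conditions involving only such a moment, Theorem~\ref{anyd} is optimal in every dimension.
\end{remark}

\begin{remark}
In these examples, $\xi_n$ still converges to $\mu$ in $L^1$. Indeed, \eqref{cm} and~\eqref{late} give $\E(|H_n|\ind{|H_n|>n^{1-1/\beta}})\to0$, while the variables truncated at this level are independent, with variances at most $n^{1-1/\beta}\E(Z)$.
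\end{remark}

\subsection{Larger parameters}

No integrability assumption allows a larger constant than $\sqrt2$ in the definition of $\Omega_1$. This is an instance of the sample size threshold of Chatterjee and Diaconis~\cite{CD}, since $|\t|^2/2$ is the relative entropy of the shift; see also the example in~\cite{TK}.

\begin{proposition}
If $(\t_n)_n$ is adapted and $\liminf_n|\t_n|/\sqrt{\log n}>\sqrt2$ a.s., then $\xi_n\to0$ in probability for every integrable payoff.
\end{proposition}
\begin{proof}
Let $E_n=\{|\t_{n-1}+A^*G_n|>(\log n)^{1/4}\}$. Since $\limsup_n|A^*G_n|/\sqrt{2\log n}\le1$ a.s., $E_n$ occurs for all large $n$. On the other hand, $\E(|H_n|{\bf 1}_{E_n})=\E(Z\ind{|Y|>(\log n)^{1/4}})\to0$.
\end{proof}

\section{Two related settings}\label{sec-other}

\subsection{Predictable drifts}

The exponent $1/2$ remains valid for the Girsanov transformations of~\cite[Section 4.2]{LL}, when their energy is uniformly bounded. Let $W,W^1,W^2,\dots$ be independent standard Brownian motions on $[0,1]$, of any finite dimension, and let $\cf_n=\sigma(W^1,\dots,W^n)$. Let $f$ be a measurable functional, and let $\t^n$ be predictable for the filtration $\cf_{n-1}\vee\sigma(W^n_s,s\le t)$. We put
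\[
H_n=f\Big(W^n+\int_0^\cdot\t^n_t\,dt\Big)L_n^{-1},\qquad\log L_n=\int_0^1\t^n_t\cdot dW^n_t+\frac12\int_0^1|\t^n_t|^2dt .
\]

\begin{proposition}
Assume that $\int_0^1|\t^n_t|^2dt\le R^2$ for a constant $R$ and all $n$, and that $Z=|f(W)|$ satisfies $\E(Z(\log^+Z)^{1/2})<\infty$. Then $\frac1n\sum_{i=1}^nH_i\to\E(f(W))$ a.s.
\end{proposition}
\begin{proof}
We argue conditionally on $\cf_{n-1}$. Under $\Q=L_n^{-1}\P$, the argument of $f$ is a Brownian motion. Let $z_n=2R\sqrt{\log n}+R^2/2$. By the exponential martingale inequality, the event $\{|\log L_n|>z_n\}$ has probability at most $2n^{-2}$ under both $\P$ and $\Q$. The computation leading to~\eqref{two} then gives
\[
\E\big(1\wedge n^{-2}H_n^2\,\big|\,\cf_{n-1}\big)\le\frac2{n^2}+\frac1n\E\Big(Z\e^{-(|\log Z-\log n|-z_n)^+}\Big).
\]
For any real $x$, we have $z_n\le2R\sqrt{x^+}+|x-\log n|/2+3R^2$. Hence
\[
\sum_nn^{-1}\e^{-(|x-\log n|-z_n)^+}\le C(1+\sqrt{x^+}),
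\]
which yields the first condition of Lemma~\ref{trunc}. The second one follows from
\[
\E\big(|H_n|\ind{|H_n|>n}\,\big|\,\cf_{n-1}\big)\le\E\big(Z\ind{Z>\sqrt n}\big)+\sqrt n\,\Q\big(L_n<n^{-1/2}\,\big|\,\cf_{n-1}\big)\longrightarrow0 .\qedhere
\]
\end{proof}

Drifts which are constant on each half of $[0,1]$ contain the case $d=2$ of~\eqref{rep}. By Theorem~\ref{lower}, every integrable law without this moment therefore gives a counterexample, even for a real Brownian motion.

\subsection{The central limit theorem}

We return to~\eqref{rep} and write $v(\t)=\mathrm{Var}(H(\t,G))\in[0,\infty]$. The central limit theorems of~\cite[Theorem 2.3]{LL} and of Delyon and Portier~\cite{DP} use moments of order $2+\eta$. The convergence of $\sigma_n^2=\frac1n\sum_{i=1}^nH_i^2-\xi_n^2$ is proved in~\cite[Corollary 2.4]{LL} with moments of order $4+\eta$. For Gaussian shifts, the exact condition is simpler, and it has the same form in every dimension.

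\begin{proposition}
If $v$ is finite in a neighbourhood of $\vt$, then for any adapted sequence converging a.s.\ to $\vt$,
\[
\sqrt n(\xi_n-\mu)\xrightarrow{\ law\ }\cn(0,v(\vt))\qquad\text{and}\qquad\sigma_n^2\xrightarrow{\ a.s.\ }v(\vt).
\]
Otherwise, there is a deterministic sequence $\t_n\to\vt$ for which $(\sqrt n(\xi_n-\mu))_n$ is not tight.
\end{proposition}
\begin{proof}
By~\eqref{cm}, $v(\t)+\mu^2=\int\e^{\ell_\t}d\nu$. If this is finite near $\vt$, then $\int\e^{x-\vt\cdot y+2\eps|y|}d\nu<\infty$ for some $\eps>0$. On $K=\{|\t-\vt|\le\eps\}$, we thus have $\e^{\ell_\t}\le M$ for a function $M$ such that $\int(1+|y|)M\,d\nu<\infty$. It follows that $v$ is continuous on $K$ and that
\[
\sup_{\t\in K}\E\big(H(\t,G)^2\ind{|H(\t,G)|>t}\big)\le\int M\ind{M>t}\,d\nu\xrightarrow[t\to\infty]{}0 .
\]
Replacing $\t_n$ by $\vt$ when $\t_n\notin K$ a.s.\ changes finitely many summands, so we may assume that $\t_n\in K$. The conditional variances are then bounded and converge to $v(\vt)$, and the conditional Lindeberg condition holds. This gives $\xi_n\to\mu$ a.s.\ and, by~\cite[Corollary 3.1]{HH}, the central limit theorem. Next, by~\eqref{cm},
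\[
\sum_n\sup_{\t\in K}\E\Big(1\wedge\frac{H(\t,G)^4}{n^2}\Big)
\le\int M\sum_n\frac1n\sup_{\t\in K}\e^{-|2\ell_\t-\log n|}\,d\nu\le C\int(1+|y|)M\,d\nu .
\]
Lemma~\ref{trunc} with $V_n=H_n^2$ shows that $\frac1n\sum_{i=1}^nH_i^2\to v(\vt)+\mu^2$ a.s.

Conversely, let $\vt_l\to\vt$ with $v(\vt_l)=\infty$. If $S_n$ is a sum of $n$ i.i.d.\ variables with infinite variance, then $\sup_a\P(|S_n-a|\le c\sqrt n)\to0$ for every $c>0$ (see Esseen~\cite{Es}). We can therefore use the parameters $\vt_1,\vt_2,\dots$ in turn, keeping $\vt_l$ until a time $n_l$ so large that $\P(\sqrt{n_l}\,|\xi_{n_l}-\mu|\le l)\le1/l$.
\end{proof}

\section{Conclusion}

For Gaussian shifts and bounded parameters, the second moment in the adaptive strong law can be lowered to $L(\log L)^{1/2}$, and no further when $d\ge2$. For a scalar parameter and a regular law, the threshold is $L(\log L)^{1/4}$. For the central limit theorem along all sequences with a given limit, the exact condition is a finite variance near that limit.

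These thresholds are worst-case statements over payoffs and parameter sequences. The counterexamples have infinite variance, and their parameters are not generated by a particular stochastic algorithm. When $d=1$ and the law is not regular, the moment of order $\kappa$ remains necessary and the moment of order $\alpha$ remains sufficient, but we have not classified the laws lying between the two.

\end{document}
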